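\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert#1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{trace}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bD{\mathbf D}\def\bE{\mathbf E}
\def\bF{\mathbf F}\def\bG{\mathbf G}\def\bI{\mathbf I}\def\bM{\mathbf M}
\def\bP{\mathbf P}\def\bR{\mathbf R}\def\bS{\mathbf S}\def\bU{\mathbf U}
\def\bW{\mathbf W}\def\bZ{\mathbf Z}
\def\bb{\mathbf b}\def\be{\mathbf e}\def\bff{\mathbf f}\def\bh{\mathbf h}
\def\bmm{\mathbf m}\def\bq{\mathbf q}\def\br{\mathbf r}\def\bu{\mathbf u}
\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}
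\def\bz{\mathbf z}
\def\Sig{{\bm\Sigma}}\def\Th{{\bm\Theta}}\def\Del{{\bm\Delta}}
\def\eps{{\bm\varepsilon}}\def\one{{\bm\iota}}\def\bzeta{{\bm\zeta}}
\def\Se{\Sig_{\varepsilon}}\def\Te{\Th_{\varepsilon}}
\def\hSe{\wh{\Sig}_{\varepsilon}}\def\hTe{\wh{\Th}_{\varepsilon}}
\def\hTh{\wh{\Th}}\def\hB{\wh{\bB}}\def\hP{\wh{\bP}}
\def\GMV{\mathrm{GMV}}\def\MWC{\mathrm{MWC}}\def\MRC{\mathrm{MRC}}

\title{\textbf{A Short Proof of Consistency for the Factor Graphical Lasso}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Factor Graphical Lasso (FGL) of Lee and Seregina estimates the precision matrix of asset returns by removing principal components and applying a weighted Graphical Lasso to the residuals. Its consistency in the spectral and $\ell_1$ norms was derived from uniform expansions of the estimated factors and loadings. We give a short proof that needs no such expansion, no rotation matrix and no eigenvector perturbation bound. It rests on an exact identity: a residual covariance does not change when one of the two assets is hedged against the true factors with the sample eigenportfolios. The proof uses fewer assumptions and gives faster rates. We also deduce consistency of portfolio weights and risk exposure under a nondegeneracy condition, and show by an example that the original statements about portfolios need correction.
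\end{abstract}

\section{Introduction}

Mean-variance portfolio weights are functions of the \textit{precision} matrix of returns, the inverse of their covariance matrix. When the number of assets, $p$, exceeds the number of periods, $T$, the sample covariance matrix is singular, and some structure has to be imposed. The two usual choices are a sparse graph and a small number, $K$, of common factors.

A sparse precision matrix can be estimated by the Graphical Lasso \citep{FHT}. \citet{RBLZ} obtained its rate of convergence from a local Taylor expansion of the log-determinant. \citet{JG} treated the weighted version by passing to correlation matrices. \citet{Koike} applied their result to the residuals from \textit{observed} factors, and obtained spectral and $\ell_1$ bounds for the precision matrix of returns.

With \textit{latent} factors, the difficult step is to bound every entry of the covariance matrix of the principal component (PCA) residuals. We know of two approaches. The first, due to \citet{Bai} and \citet{POET}, expands the estimated factors and loadings around a random rotation of the true ones. \citet{BN20} simplified these expansions, \citet{KM} refined them to reduce the cross-sectional error from $1/\sqrt p$ to $1/p$ for fixed $K$, and \citet{ZBC} gave finite-sample bounds for the rotated estimates. The second approach, due to \citet{FLW} and \citet{FWZ}, first bounds each entry of the error in the leading eigenvectors.

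\citet{LS}, henceforth LS, combined PCA with the weighted Graphical Lasso and called the result the \textit{Factor Graphical Lasso (FGL)}. Their main result, Theorem 3, states that FGL is consistent for the precision matrix of returns in the spectral and $\ell_1$ norms. Its proof follows the first approach. It passes through nine lemmas and two preliminary theorems, and it imports results from \citet{POET}, \citet{JG} and \citet{LLS}.

In this paper we prove that theorem in three short deterministic steps, after one application of a Bernstein inequality for scalar mixing sequences. First, PCA residuals are uncorrelated in sample with the $K$ leading eigenportfolios. We may therefore add any combination of these portfolios to an asset, and we choose the one that cancels its \textit{true} factor exposure. This replaces all of the theory for estimated factors and loadings. Second, we bound the Graphical Lasso error directly from the first-order condition, with no Taylor expansion or rescaling. Third, one identity with three terms gives both norms of the final error. The estimated factors, loadings and eigenvectors are never aligned with population counterparts.

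Several ingredients have precedents. The hedge is a factor-mimicking portfolio \citep{HKS}, and algebraically it is the oblique projection behind the Nystr\"om reconstruction of a low-rank matrix. The closest idea we know is that of \citet{FL}, who showed that pre-specified diversified portfolios with a full-rank exposure matrix can stand in for the factors. Here the portfolios depend on the data and the hedge appears only in the proof. Pairing a first-order condition with the estimation error is a standard device; see \citet{LW}.

LS also state consequences for portfolio weights and risk, in their Theorems 4 and 5. These are false as stated. We give a counterexample and prove corrected versions, which follow from the spectral bound alone. We do not treat their extension to elliptical distributions, or their auxiliary Theorem 1 on factors and loadings, which we do not need.

Section 2 recalls the portfolios and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix; the proof of the main theorem occupies its first four subsections.

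\subsection*{Notation}
The eigenvalues of a symmetric matrix $\bM$ are $\Lambda_1(\bM)\ge\Lambda_2(\bM)\ge\dots\ge\Lambda_{\min}(\bM)$. We write $\op{\bM}_l$ for the $\ell_l$ operator norm, so $\op{\bM}_1$ is the largest absolute column sum. The Frobenius norm is $\op{\bM}_F$, and the largest absolute entry is $\norm{\bM}_{\max}$. The coordinate vectors are $\be_j$, and $\one_p$ is the vector of $p$ ones. We write $X\lesssim Y$ if, for some nonrandom constant $C'$, $X\le C'Y$ with probability tending to one. This implies $X=\mathcal O_P(Y)$. Finally, $X\asymp Y$ means $X\lesssim Y\lesssim X$.

\section{Optimal Portfolio Allocation}

Let the excess returns $\br_t\in\mathbb R^p$ have mean $\bmm$, covariance matrix $\Sig$ and precision matrix $\Th=\Sig^{-1}$. Fix a target return $\mu$ and a target risk $\sigma>0$. The global minimum-variance (GMV) portfolio minimizes the risk exposure $\Phi=\bw'\Sig\bw$ subject to $\one_p'\bw=1$. The Markowitz weight-constrained (MWC) portfolio also satisfies $\bmm'\bw=\mu$. Both have the form
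\begin{equation}\label{weights}
\bw=p^{-1/2}\Th\bA(\bA'\Th\bA)^{-1}\bq,\qquad \Phi=p^{-1}\bq'(\bA'\Th\bA)^{-1}\bq,
\end{equation}
with $\bA=p^{-1/2}\one_p$, $\bq=1$ for GMV, and $\bA=p^{-1/2}(\one_p,\bmm)$, $\bq=(1,\mu)'$ for MWC. The Markowitz risk-constrained (MRC) portfolio maximizes the expected return at variance $\sigma^2$, with no budget constraint:
\begin{equation}\label{mrc}
\bw_{\MRC}=\sigma\Th\bA(\bA'\Th\bA)^{-1/2},\qquad \bA=p^{-1/2}\bmm.
\end{equation}
The estimates $\wh\bA$, $\wh\bw$ and $\wh\Phi$ are obtained by substituting the sample mean $\wh\bmm$ and the matrix $\hTh$ defined next.

\section{Factor Graphical Lasso}

Returns follow the factor model
\[
\br_t=\bmm+\bB\bff_t+\eps_t,\qquad t=1,\dots,T,
\]
where the $p\times K$ loading matrix $\bB$ has rows $\bb_i'$. The unobserved vectors $\bff_t$ and $\eps_t$ have mean zero and are uncorrelated. As in LS, the factors are normalized to have covariance $\bI_K$. Hence $\Sig=\bB\bB'+\Se$, where $\Se$ is the population covariance of $\eps_t$. Put $\Te=\Se^{-1}$.

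Let $\bR$ be the $p\times T$ matrix of demeaned returns and $\bS=\bR\bR'/T$. The PCA factors $\wh\bF$ have as rows the $K$ leading eigenvectors of $\bR'\bR$, scaled to length $\sqrt T$. The PCA loadings are $\hB=\bR\wh\bF'/T$, with rows $\wh\bb_i'$, and $\hSe$ is the sample covariance of the residuals $\bR-\hB\wh\bF$. Let the columns of $\bU$ be $K$ leading orthonormal eigenvectors of $\bS$, the \textit{eigenportfolios}, and put $\hP=\bU\bU'$. The singular value decomposition of $\bR$ gives
\begin{equation}\label{pca}
\hB=\bU(\bU'\bS\bU)^{1/2},\qquad \hSe=\bS-\hB\hB'=\bS(\bI-\hP),\qquad \bU'\hSe=\mathbf 0 .
\end{equation}

Let $\bW$ be either $\hSe$ or, as in the algorithm of LS, $\hSe+\lambda\bI$. Our results cover both choices. The weighted Graphical Lasso with tuning parameter $\lambda>0$ is
\begin{equation}\label{gl}
\hTe=\arg\min_{\bM\succ0}\Big\{\tr(\bW\bM)-\log\det\bM+\lambda\sum_{i\ne j}\sqrt{w_{ii}w_{jj}}\,|m_{ij}|\Big\}.
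\end{equation}
Since $\wh\bF\wh\bF'/T=\bI_K$, the FGL estimator is
\begin{equation}\label{fgl}
\hTh=\hTe-\hTe\hB(\bI_K+\hB'\hTe\hB)^{-1}\hB'\hTe=(\hB\hB'+\hTe^{-1})^{-1}.
\end{equation}

When $K$ is unknown, LS use the criterion of \citet{BN02} and \citet{LLS}, with a penalty $g_T>0$:
\begin{equation}\label{ic}
\wh K=\arg\min_{1\le k\le K_{\max}}\{\log V(k)+kg_T\},\qquad V(k)=\frac1p\sum_{j>k}\Lambda_j(\bS).
\end{equation}
Here $V(k)$ is the mean squared residual after fitting $k$ factors.

\section{Asymptotic Properties}

We list the assumptions and then bound, in turn, the errors of $\hSe$, $\hTe$, $\hTh$, the weights and the risk exposure.

\subsection{Assumptions}
There are positive constants $c,C,r_1,r_2,r_3$ such that the following hold.
\begin{itemize}
\item[\textbf{(A.1)}] (Pervasive factors) The eigenvalues of $\bB'\bB/p$ lie in $[c,C]$, and $\norm{\bB}_{\max}\le C$.
\item[\textbf{(A.2)}] (Idiosyncratic covariance) $\Lambda_{\min}(\Se)\ge c$ and $\op{\Se}_1\le C$.
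\item[\textbf{(A.3)}] (Tails and mixing) The process $(\bff_t,\eps_t)$ is strictly stationary, with strong mixing coefficients $\alpha(n)\le\exp(-cn^{r_3})$. For all $i$, $k$ and $x>0$,
\[
\Pr(|\varepsilon_{it}|>x)\le\exp\{-(x/C)^{r_1}\},\qquad \Pr(|f_{kt}|>x)\le\exp\{-(x/C)^{r_2}\}.
\]
\item[\textbf{(A.4)}] (Growth) $p,T\to\infty$ and $K^3\log p=o(T^{\gamma/6})$, where $\gamma^{-1}=3r_1^{-1}+1.5r_2^{-1}+r_3^{-1}+1$.
\end{itemize}

All four follow from the hypotheses of Theorem 3 in LS. (The upper eigenvalue bound in (A.1) holds there because $\bB\bB'\preceq\Sig$ and $\Lambda_1(\Sig)=\mathcal O(p)$.) We do not need their fourth-moment conditions on cross-sectional sums, distinct leading eigenvalues, or $KT=o(p^2)$. We also drop their condition $\norm{\Sig}_{\max}=\mathcal O(1)$. That condition forces $K$ to be bounded, since $cKp\le\tr(\bB'\bB)\le p\norm{\Sig}_{\max}$. Without it, $K$ may either stay bounded or diverge, as LS intend.

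Sparsity is measured by sequences $s_T,d_T\ge1$. The matrix $\Te$ has $\mathcal O(s_T)$ nonzero off-diagonal entries in total, and $\mathcal O(d_T)$ in any one column. Put
\[
\delta_T=\sqrt{\log p/T},\qquad \omega_T=K^{3/2}\delta_T+K/p .
\]
The corresponding rate in LS is $\omega_{3T}=K^2\delta_T+K^3/\sqrt p$, which is at least $\sqrt K\,\omega_T$.

\subsection{Convergence in Estimation of the Idiosyncratic Component}

\begin{thm}\label{t1}
Under (A.1)--(A.4), $\norm{\hSe-\Se}_{\max}\lesssim\omega_T$.
\end{thm}

The Graphical Lasso step requires only that the penalty dominate this error.

\begin{thm}\label{t2}
Assume (A.1)--(A.4). There is a constant $C_*$ such that, if $\lambda\ge C_*\omega_T$ and $\lambda\sqrt{s_T}\to0$, then
\[
\op{\hTe-\Te}_2\lesssim\lambda\sqrt{s_T},\qquad \op{\hTe-\Te}_l\lesssim\lambda s_T\quad\text{for all } l\in[1,\infty].
\]
\end{thm}

The next result shows that each of our theorems remains true, when $\omega_T\to0$, with $\wh K$ in place of $K$. Its conditions on $g_T$ are weaker than those in Remark 1 of LS.

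\begin{prop}\label{pK}
Assume (A.1)--(A.4), $\omega_T\to0$ and $1\le K\le K_{\max}$. If $K_{\max}g_T\to0$ and $p^{-1}+T^{-1/2}=o(g_T)$, then $\Pr(\wh K=K)\to1$.
\end{prop}

\subsection{Convergence in Estimation of the Precision Matrix}

We now state the main theorem.

\begin{thm}\label{t3}
Under the assumptions of Theorem \ref{t2},
\[
\op{\hTh-\Th}_2\lesssim\lambda\sqrt{s_T},\qquad \op{\hTh-\Th}_1\lesssim\lambda s_TK\sqrt{d_T}.
\]
\end{thm}

To recover Theorem 3 of LS, take $\lambda\asymp\omega_{3T}$ and a sequence $\varrho_T$ with $\omega_{3T}/\varrho_T\to0$ and $s_T\varrho_T\to0$ in probability, as they do. The requirement $\lambda\ge C_*\omega_T$ is automatic in their setting $K\to\infty$. For bounded $K$ it is the usual reading of $\lambda\asymp\omega_{3T}$ for a Lasso penalty, namely that the proportionality constant is large enough. Since $\lambda s_T\to0$ and $\lambda=o_P(\varrho_T)$, Theorem \ref{t3} yields their conclusions
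\[
\op{\hTh-\Th}_2=\mathcal O_P(\varrho_Ts_T),\qquad \op{\hTh-\Th}_1=\mathcal O_P(\varrho_Td_TK^{3/2}s_T),
\]
with factors $\sqrt{s_T}$ and $\sqrt{Kd_T}$ to spare. Their condition $d_Ts_T\varrho_T\to0$ is not needed. In the same way, Theorems \ref{t1} and \ref{t2} contain their Theorem 2.

\subsection{Implications for Portfolio Weights and Risk Exposure}

For the portfolio under study, with $\bA$ as in Section 2, we add one condition.
\begin{itemize}
\item[\textbf{(P.1)}] (Nondegeneracy) $\norm{\bmm}_\infty\le C$ and $\Lambda_{\min}(\bA'\Th\bA)\ge c$.
\end{itemize}

\begin{thm}\label{t4}
Under the assumptions of Theorem \ref{t2} and (P.1), the GMV and MWC portfolios satisfy
\[
\norm{\wh\bw-\bw}_1\lesssim\lambda\sqrt{s_T},\qquad |\wh\Phi/\Phi-1|\lesssim\lambda\sqrt{s_T}.
\]
For the MRC portfolio, each of
\[
\norm{\wh\bw-\bw}_2,\qquad \frac{\norm{\wh\bw-\bw}_1}{\norm{\bw}_1},\qquad \Big|\frac{\wh\bmm'\hTh\wh\bmm}{\bmm'\Th\bmm}-1\Big|
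\]
is $\lesssim\lambda\sqrt{s_T}$.
\end{thm}

For GMV and MWC, LS state the rates $\varrho_Td_T^2K^3s_T$ for weights and $\varrho_Td_TK^{3/2}s_T$ for risk. For MRC, the variance and its plug-in estimate both equal $\sigma^2$. The last bound covers $\sigma^2\sqrt{\bmm'\Th\bmm}$, which is the quantity LS analyze as the MRC risk exposure.

Apart from the rates, Theorem \ref{t4} differs from Theorems 4 and 5 of LS in two ways. First, those theorems do not assume the eigenvalue bound in (P.1). Their Lemma 11(a) bounds $\one_p'\Th\one_p/p$ from below by $\Lambda_{\min}(\Th)$ and treats this as a constant, but under (A.1) it is of order $1/p$. Second, they assert that the \textit{absolute} $\ell_1$ error of the MRC weights vanishes, although these weights have $\ell_1$ norm of order $\sqrt p$ under (P.1). The following example shows that neither change can be omitted.

\begin{prop}\label{pex}
Let $K=1$, $p=2T^3$, $\bB=\one_p$, $m_i=(-1)^i$ and $\lambda=C_*\omega_{3T}$. Let $(f_t,\eps_t)$ be independent over $t$ with law $\mathcal N(\mathbf 0,\bI_{p+1})$. Then
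\[
\wh\Phi_{\GMV}/\Phi_{\GMV}\lesssim T/p,\qquad \norm{\wh\bw_{\GMV}-\bw_{\GMV}}_1\gtrsim1,\qquad \norm{\wh\bw_{\MRC}-\bw_{\MRC}}_1\gtrsim\sqrt{p/T}.
\]
\end{prop}

This model satisfies all the numbered assumptions in Section 4 of LS, and their rate conditions hold with $s_T=d_T=1$ and $\varrho_T=T^{-1/3}$. Condition (P.1) fails for GMV and holds for MRC.

\section{Conclusion}

Consistency of FGL follows from entrywise concentration of the sample covariance matrix of $(\bff_t,\eps_t)$ and elementary linear algebra. Hedging with the eigenportfolios removes the need to analyze the estimated factors and loadings, and with it the assumptions that this analysis requires. The consequences for portfolios hold under a nondegeneracy condition, with the MRC error measured relative to the size of the portfolio.

\appendix
\section{Proofs of the Theorems}

\subsection{Lemma for Theorem \ref{t1}}

Beyond textbook facts, we quote only the following inequality \citep[Theorem 1 with Remarks 1 and 3]{MPR}. Let $X_t$ be centered real random variables with strong mixing coefficients $\alpha(n)\le\exp(-cn^{\gamma_1})$ and tails $\Pr(|X_t|>x)\le\exp(1-x^{\gamma_2})$. Suppose that $\gamma_0^{-1}\equiv\gamma_1^{-1}+\gamma_2^{-1}>1$. Then, for $T\ge4$ and $x>1$,
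\begin{equation}\label{mpr}
\Pr\Big(\Big|\sum_{t=1}^TX_t\Big|\ge x\Big)\le T\exp(-x^{\gamma_0}/C_0)+2\exp\{-x^2/(C_0T)\},
\end{equation}
where $C_0$ depends only on $c,\gamma_1,\gamma_2$.

For $\bx\in\mathbb R^p$ define the norm $N(\bx)=\norm{\bx}_1+\norm{\bB'\bx}_1$. By (A.1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{N}
N(\be_j)\lesssim K,\qquad N(\bx)\lesssim\sqrt{Kp}\,\norm{\bx}_2 .
\end{equation}

\begin{lem}\label{l1}
Under (A.1)--(A.4), $\norm{\wh\bmm-\bmm}_2\lesssim\sqrt{Kp}\,\delta_T$ and, simultaneously for all $\bx,\by\in\mathbb R^p$,
\[
|\bx'(\bS-\Sig)\by|\lesssim\delta_TN(\bx)N(\by).
\]
\end{lem}

\begin{proof}
The vector $\bz_t=(\bff_t',\eps_t')'$ has $K+p\le2p$ coordinates. These coordinates and their pairwise products form at most $6p^2$ sequences. Since $\gamma\le\min\{1,r_1,r_2,r_3\}$, each sequence, once centered and divided by a common constant, satisfies \eqref{mpr} with $\gamma_1=\gamma$, $\gamma_2=\gamma/2$ and $\gamma_0=\gamma/3$. Take $x=2\sqrt{C_0T\log p}$, which eventually exceeds $\sqrt T$. By (A.4), the probabilities sum to at most
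\[
6p^2\{T\exp(-T^{\gamma/6}/C_0)+2p^{-4}\}\to0 .
\]
Thus all first and second sample moments of $\bz_t$ are within a constant times $\delta_T$ of their expectations. Hence $\norm{\bar\bz}_\infty\lesssim\delta_T$, and the difference $\bZ$ between the sample and population covariance matrices of $\bz_t$ has $\norm{\bZ}_{\max}\lesssim\delta_T+\delta_T^2\lesssim\delta_T$. The two claims follow from $\wh\bmm-\bmm=\bB\bar\bff+\bar\eps$ and $\bS-\Sig=(\bB,\bI)\bZ(\bB,\bI)'$.
\end{proof}

The proofs of Theorems \ref{t1}--\ref{t4} are deterministic on the event of Lemma \ref{l1}. In particular, $\bx$ and $\by$ may depend on the data, and all bounds are uniform in $i$ and $j$.

\subsection{Proof of Theorem \ref{t1}}

By (A.4), $K\delta_T\to0$. Lemma \ref{l1} and \eqref{N} therefore give
\[
\op{\bS-\bB\bB'}_2\le\op{\bS-\Sig}_2+\op{\Se}_2\lesssim Kp\,\delta_T+1=o(p).
\]
By Weyl's inequality, the eigenvalues of $\hB'\hB=\bU'\bS\bU$ are $\asymp p$. So are those of $\bU'\bB\bB'\bU$, which differs from it by $o(p)$ in norm. Next, $\hB\hB'\preceq\bS$ gives $\norm{\wh\bb_j}_2^2\le\be_j'\bS\be_j\lesssim K+K^2\delta_T\lesssim K$. Since $\bU'\be_j=(\bU'\bS\bU)^{-1/2}\wh\bb_j$, we have
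\begin{equation}\label{size}
\op{(\bB'\bU)^{-1}}_2\lesssim p^{-1/2},\qquad \norm{\wh\bb_j}_2\lesssim\sqrt K,\qquad \norm{\bU'\be_j}_2\lesssim\sqrt{K/p}.
\end{equation}

Fix $i$ and $j$, and hedge the two assets with eigenportfolios:
\[
\bx=\be_i-\bu,\quad \bu=\bU(\bB'\bU)^{-1}\bb_i;\qquad\qquad \by=\be_j-\bv,\quad \bv=\bU\bU'\be_j .
\]
By \eqref{pca}, $\bu'\hSe=\mathbf 0$ and $\hSe\be_j=\bS\by$. By construction, $\bB'\bx=\mathbf 0$. This gives the exact identity
\begin{equation}\label{key}
\be_i'\hSe\be_j=\bx'\hSe\be_j=\bx'\bS\by=\bx'\Se\by+\bx'(\bS-\Sig)\by .
\end{equation}

By \eqref{size}, each of $\bu,\bv$ is $\bU$ times a vector of length $\lesssim\sqrt{K/p}$. Their $\ell_2$, $\ell_1$ and $\ell_\infty$ norms are therefore $\lesssim\sqrt{K/p}$, $\sqrt K$ and $K/p$, respectively. Hence
\[
|\bx'\Se\by-\be_i'\Se\be_j|\le\op{\Se}_1\big(\norm{\bu}_\infty+\norm{\bv}_\infty+\norm{\bu}_2\norm{\bv}_2\big)\lesssim K/p .
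\]
Moreover, $N(\bx)=\norm{\bx}_1\lesssim\sqrt K$ and $N(\by)\le N(\be_j)+N(\bv)\lesssim K$. By Lemma \ref{l1}, the last term of \eqref{key} is $\lesssim K^{3/2}\delta_T$ in absolute value. \qed

\subsection{Proof of Theorem \ref{t2}}

By Theorem \ref{t1}, we can choose $C_*$ so that $\norm{\hSe-\Se}_{\max}\le c\lambda/4$. Since $\lambda\to0$, eventually $\lambda<1$ and $c/2\le w_{ii}\le2C$ for all $i$. As $\bW\succeq0$, we have $|w_{ij}|\le\sqrt{w_{ii}w_{jj}}$. The strictly convex objective in \eqref{gl} is thus at least $\tr(\bW_\lambda\bM)-\log\det\bM$, where $\bW_\lambda=(1-\lambda)\bW+\lambda\,\mathrm{diag}(\bW)\succ0$, so it has a unique minimizer. The first-order condition is
\begin{equation}\label{kkt}
\hTe^{-1}=\bW+\lambda\bG,
\end{equation}
where $g_{ii}=0$ and, for $i\ne j$, $|g_{ij}|\le\sqrt{w_{ii}w_{jj}}$ and $g_{ij}\wh\theta_{\varepsilon,ij}=\sqrt{w_{ii}w_{jj}}\,|\wh\theta_{\varepsilon,ij}|$.

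Call $i$ \textit{isolated} if column $i$ of $\Te$ vanishes off the diagonal. An isolated index forms a $1\times1$ block of $\Te$, and hence of $\Se$. Let $\Sig_0$ be $\Se$ with each such block replaced by $w_{ii}$, and put $\Th_0=\Sig_0^{-1}$. Then $\Th_0-\Te$ is diagonal, with entries $\lesssim\lambda$ in absolute value. It therefore suffices to bound $\Del=\hTe-\Th_0$.

Since $\Sig_0-\hTe^{-1}=\Sig_0\Del\hTe^{-1}$,
\begin{equation}\label{lower}
\tr\{\Del(\Sig_0-\hTe^{-1})\}=\op{\Sig_0^{1/2}\Del\hTe^{-1/2}}_F^2\ge\frac{\op{\Del}_F^2}{\op{\Th_0}_2\op{\hTe}_2}\gtrsim\frac{\op{\Del}_F^2}{1+\op{\Del}_F}.
\end{equation}
By \eqref{kkt}, the left side is the sum over $(i,j)$ of $\Delta_{ij}(\sigma_{0,ij}-w_{ij}-\lambda g_{ij})$. These terms are of three kinds.
\begin{itemize}
\item If $i=j$ is isolated, the term is zero.
\item On the set $J_0$ of positions where $\Te$ vanishes, $\Delta_{ij}=\wh\theta_{\varepsilon,ij}$. The term is at most $(c/4-c/2)\lambda|\Delta_{ij}|$.
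\item The remaining positions form a set $J$ of size $\mathcal O(s_T)$. There the term is $\lesssim\lambda|\Delta_{ij}|$.
\end{itemize}
Combining this with \eqref{lower} gives
\begin{equation}\label{cone}
\frac{\op{\Del}_F^2}{1+\op{\Del}_F}+\lambda\sum_{J_0}|\Delta_{ij}|\lesssim\lambda\sum_{J}|\Delta_{ij}|\lesssim\lambda\sqrt{s_T}\,\op{\Del}_F .
\end{equation}
Hence $\op{\Del}_F/(1+\op{\Del}_F)\lesssim\lambda\sqrt{s_T}\to0$, so $\op{\Del}_2\le\op{\Del}_F\lesssim\lambda\sqrt{s_T}$. Substituting in \eqref{cone} gives $\sum_{J\cup J_0}|\Delta_{ij}|\lesssim\lambda s_T$. Each column has at most one entry outside $J\cup J_0$, and that entry is bounded by $\op{\Del}_F$. Thus $\op{\Del}_\infty=\op{\Del}_1\lesssim\lambda s_T$. The other values of $l$ follow by Riesz--Thorin interpolation. \qed

\subsection{Proof of Theorem \ref{t3}}

Let $\bD=\hB\hB'-\bB\bB'$ and $\bP=\bB(\bB'\bB)^{-1}\bB'$. Since $(\bI-\hP)\bD(\bI-\bP)=\mathbf 0$, we have $\bD=\hP\bD+(\bI-\hP)\bD\bP$. By \eqref{fgl},
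\[
\hTh-\Th=\hTh(\Sig-\hTh^{-1})\Th=\hTh\hTe^{-1}(\hTe-\Te)\Se\Th-\hTh\bD\Th ,
\]
and therefore
\begin{equation}\label{three}
\hTh-\Th=(\bI-\hTh\hB\hB')(\hTe-\Te)(\bI-\bB\bB'\Th)-(\hTh\hP)\bD\Th-\hTh(\bI-\hP)\bD(\bP\Th).
\end{equation}

For a matrix $\bM$ with $p$ columns and at most $p$ rows, put $\op{\bM}_*=\sqrt p\,\max_j\norm{\bM\be_j}_2$. The Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{star}
\max\{\op{\bM}_1,\op{\bM}_2\}\le\op{\bM}_*,\qquad \op{\bM_1\bM\bM_2}_*\le\op{\bM_1}_2\op{\bM}_*\op{\bM_2}_1 .
\end{equation}
Lemma \ref{l1} and \eqref{N} give $\norm{(\bS-\Sig)\be_j}_2\lesssim\sqrt p\,K^{3/2}\delta_T$. Since $\bD=(\bS-\Sig)-(\hSe-\Se)$, Theorem \ref{t1} yields
\begin{equation}\label{D}
\op{\bD}_2\le\op{\bD}_*\lesssim p\,\omega_T\lesssim p\lambda .
\end{equation}

\textit{Spectral norm.} The eigenvalues of $\Te$ are $\asymp1$ and those of $\bB'\bB$ are $\asymp p$. From $\bB'\Te\Sig=(\bI+\bB'\Te\bB)\bB'$ we get
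\begin{equation}\label{push}
\bB'\Th=(\bI+\bB'\Te\bB)^{-1}\bB'\Te,\qquad \op{(\bI+\bB'\Te\bB)^{-1}}_2\lesssim1/p ,
\end{equation}
so $\op{\bB'\Th}_2\lesssim p^{-1/2}$. Together with $\Th\preceq\Te$ and $\op{\bB(\bB'\bB)^{-1}}_2\lesssim p^{-1/2}$, this gives
\[
\op{\Th}_2\lesssim1,\qquad \op{\bB\bB'\Th}_2\lesssim1,\qquad \op{\bP\Th}_2\lesssim1/p .
\]
All of these bounds also hold with hats. Indeed, the eigenvalues of $\hTe$ are $\asymp1$ by Theorem \ref{t2}, and those of $\hB'\hB$ are $\asymp p$ by the proof of Theorem \ref{t1}. By Theorem \ref{t2} and \eqref{D}, the three terms of \eqref{three} have spectral norms $\lesssim\lambda\sqrt{s_T}$, $\lambda$ and $\lambda$.

\textit{The $\ell_1$ norm.} Each column of $\Te$ has bounded length and $\mathcal O(d_T)$ nonzero entries, so $\op{\Te}_1\lesssim\sqrt{d_T}$. By (A.1) and \eqref{size}, both $\op{\bB'}_*$ and $\op{\hB'}_*$ are $\lesssim\sqrt{Kp}$. Applying \eqref{star} to \eqref{push} gives $\op{\bB'\Th}_*\lesssim\sqrt{Kd_T/p}$. Hence, by \eqref{star} again,
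\[
\op{\bB\bB'\Th}_*\lesssim\sqrt{Kd_T},\qquad \op{\bP\Th}_*\lesssim\sqrt{Kd_T}/p,\qquad \op{\hTh\hB\hB'}_*\le\op{\hTh\hB}_2\op{\hB'}_*\lesssim\sqrt K .
\]
Since $\Th=\Te-\Te\bB\bB'\Th$, we also have $\op{\Th}_1\le\op{\Te}_1+\op{\Te}_2\op{\bB\bB'\Th}_*\lesssim\sqrt{Kd_T}$. The first term of \eqref{three} now has $\ell_1$ norm $\lesssim\sqrt K\cdot\lambda s_T\cdot\sqrt{Kd_T}$. The other two contribute at most
\[
\op{\hTh\hP}_2\op{\bD}_*\op{\Th}_1+\op{\hTh}_2\op{\bD}_2\op{\bP\Th}_*\lesssim\lambda\sqrt{Kd_T}.
\]
This proves the main theorem. \qed

\subsection{Proof of Theorem \ref{t4}}

Put $\eta=\lambda\sqrt{s_T}\to0$. Theorem \ref{t3} and Lemma \ref{l1} give $\op{\hTh-\Th}_2+\op{\wh\bA-\bA}_2\lesssim\eta$. Both $\Th$ and $\bA$ have bounded spectral norm, so the estimates of $\Th\bA$ and $\bA'\Th\bA$ have spectral error $\lesssim\eta$. By (P.1), so do the estimates of the bounded matrix $(\bA'\Th\bA)^{-1}$ and, for MRC, of the bounded scalar $(\bA'\Th\bA)^{-1/2}$.

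For GMV and MWC, \eqref{weights} gives $\norm{\wh\bw-\bw}_1\le\sqrt p\,\norm{\wh\bw-\bw}_2\lesssim\eta$ and $p|\wh\Phi-\Phi|\lesssim\eta$. The risk bound follows because $p\Phi\ge\norm{\bq}_2^2/\op{\bA'\Th\bA}_2\gtrsim1$.

For MRC, \eqref{mrc} gives $\norm{\wh\bw-\bw}_2\lesssim\eta$, and hence $\norm{\wh\bw-\bw}_1\lesssim\sqrt p\,\eta$. On the other hand, $C\norm{\bw}_1\ge\bmm'\bw=\sigma\sqrt{\bmm'\Th\bmm}\gtrsim\sqrt p$. The last claim holds because $\bmm'\Th\bmm/p=\bA'\Th\bA\ge c$. \qed

\section{Proofs of the Propositions}

In this section $\bE=(\eps_1,\dots,\eps_T)$.

\subsection{Proof of Proposition \ref{pK}}

Integrating \eqref{mpr} shows that each entry of $\bE\bE'/T-\Se$ has second moment $\mathcal O(1/T)$, uniformly. If $\bB'\bx=\mathbf 0$, then $\bx'\bS\bx\le\bx'\bE\bE'\bx/T$. By the Courant--Fischer theorem and Markov's inequality,
\[
\Lambda_{K+1}(\bS)/p\le\big(\op{\Se}_2+\op{\bE\bE'/T-\Se}_F\big)/p=\mathcal O_P(p^{-1}+T^{-1/2}).
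\]
By Theorem \ref{t1}, $V(K)=\tr(\hSe)/p\asymp1$. Hence $\tau\equiv\Lambda_{K+1}(\bS)/\{pV(K)\}=o_P(g_T)$ and $K_{\max}\tau=o_P(1)$. With probability tending to one, for all $K<k\le K_{\max}$,
\[
\log\{V(k)/V(K)\}\ge\log\{1-(k-K)\tau\}\ge-2(k-K)\tau>-(k-K)g_T .
\]
For $k<K$ we have $V(k)-V(K)\ge\Lambda_K(\bS)/p\gtrsim1$. Thus $\log\{V(k)/V(K)\}\gtrsim1$, whereas $Kg_T\to0$. In both cases the criterion in \eqref{ic} is strictly larger at $k$ than at $K$. \qed

\subsection{Proof of Proposition \ref{pex}}

Here $\Th=\bI-\one_p\one_p'/(1+p)$, so $\bw_{\GMV}=\one_p/p$, $\Phi_{\GMV}=1+1/p$ and $\bw_{\MRC}=\sigma\bmm/\sqrt p$. Theorems \ref{t1}--\ref{t3} and their proofs apply.

\textit{GMV risk.} The matrix $\bE'(\bI-\bP)\bE$ is Wishart with $p-1$ degrees of freedom, so
\[
\mathbb E\,\op{\bE'(\bI-\bP)\bE/(p-1)-\bI_T}_F^2=T(T+1)/(p-1)\to0 .
\]
Its eigenvalues are therefore $\asymp p$. Since $\wh\bF\one_T=0$, we have $(\bI-\bP)\hB=(\bI-\bP)\bE\wh\bF'/T$, and this vector has squared length $\gtrsim p/T$. As $\norm{\hB}_2^2\asymp p$, the squared sine of the angle between $\hB$ and $\one_p$ is $\gtrsim1/T$. Hence $\bh=(\bI-\hP)\one_p$ has $\norm{\bh}_2^2\gtrsim p/T$. The portfolio $\bh/\norm{\bh}_2^2$ has weights summing to one and is orthogonal to $\hB$. Because $\wh\bw_{\GMV}$ minimizes $\bw'\hTh^{-1}\bw$ subject to $\one_p'\bw=1$,
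\[
\wh\Phi_{\GMV}\le\bh'\hTe^{-1}\bh/\norm{\bh}_2^4\lesssim T/p .
\]

\textit{GMV weights.} By \eqref{fgl}, $(\hB'\wh\bw_{\GMV})^2\le\wh\Phi_{\GMV}\lesssim T/p\to0$. By \eqref{size}, $|\hB'\bw_{\GMV}|=\norm{\hB}_2|\bU'\bB|/p\gtrsim1$ and $\norm{\hB}_\infty\lesssim1$. H\"older's inequality gives $\norm{\wh\bw_{\GMV}-\bw_{\GMV}}_1\gtrsim1$.

\textit{MRC weights.} Write $\wh\bmm=\bmm+\bar f\one_p+\bar\eps$, and let $\bzeta$ be the vector of signs of $\bar\eps\sim\mathcal N(\mathbf 0,\bI/T)$. By normality, $\bar\eps$ is independent of $(\bar f,\bS)$, and $\hTh$ is a function of $\bS$. Computing conditional variances gives $\bzeta'\hTh(\bmm+\bar f\one_p)=\mathcal O_P(\sqrt p)$ and $\bzeta'\bw_{\MRC}=\mathcal O_P(1)$. By Theorem \ref{t3} and the law of large numbers,
\[
\bzeta'\hTh\bar\eps=\norm{\bar\eps}_1-\frac{(\bzeta'\one_p)(\one_p'\bar\eps)}{1+p}+\bzeta'(\hTh-\Th)\bar\eps=\big(\sqrt{2/\pi}+o_P(1)\big)\frac{p}{\sqrt T}.
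\]
Thus $\bzeta'\hTh\wh\bmm\gtrsim p/\sqrt T$. Since $\wh\bmm'\hTh\wh\bmm\lesssim p$, we conclude that $\norm{\wh\bw_{\MRC}-\bw_{\MRC}}_1\ge\bzeta'(\wh\bw_{\MRC}-\bw_{\MRC})\gtrsim\sqrt{p/T}$. \qed

\end{document}
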